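# Optimal Universal Sampling for Robust Low-Rank Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many entries a single sampling set needs in order to recover *every* incoherent low-rank tensor exactly. For order $K\ge3$, side length $n$, Tucker ranks $r$ and coherence $\mu$, put $s=\mu r$. The answer is $\Theta_K(n^2s^{K-2}\log s)$ whenever $2\le s\le n/\log n$. For $K=3$ and $s\le n^{1/40}$, we prove that the sum-of-nuclear-norms model with random sampling attains this limit within a factor $\log^2 s$. At the same time, it corrects an order-optimal number of adversarial errors in every slice. The nuclear norm of a single unfolding needs $\Omega(n^3)$ entries for the same task, even without errors. Our results involve neither mutual incoherence nor condition numbers.

**Keywords:** robust tensor completion, universal recovery, sum of nuclear norms, adversarial corruption, strongly convex programming.

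**Mathematics Subject Classification:** 15A69, 15A83, 90C25

## 1 Introduction

Multiway data are often incomplete, and some of the recorded values may be grossly wrong. When the underlying tensor has low Tucker rank, a standard remedy is to minimize the sum of the nuclear norms (SNN) of its unfoldings [16] together with an $\ell_1$ penalty on the errors. Huang, Mu, Goldfarb and Wright [14] proved an exact recovery theorem for this model. For a fixed third-order tensor, it requires $O(\mu rn^2\log^2n)$ random entries, randomly located errors, and a mutual incoherence condition linking the modes.

They left open why one should use the sum at all. The *Singleton* model, which penalizes just one unfolding, satisfies the same guarantee, although SNN did better in their experiments when all ranks were low. Other theory has also been unfavorable to SNN. With Gaussian measurements it is no better, in order, than its best summand [18, 19], and other methods complete a fixed tensor from about $n^{3/2}$ entries [20, 24, 25].

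These comparisons fix the tensor before the sample is drawn. We fix the sample first and require recovery of all incoherent tensors under all sparse errors. Such a *universal* guarantee is needed when a sampling design is reused, or when the data and errors may depend on it. In this setting SNN is nearly optimal among all methods. Writing $s=\mu r$, we make three contributions.

1. For $K=3$ and $s\le n^{1/40}$, the SNN model is universal with $O(n^2s\log^3s)$ random entries. An adversary may also corrupt a fraction of order $s^{-2}$ of the observations in every slice. Only the Tucker factors need to be incoherent.

2. Every universal method for $K=3$ needs $\Omega(n^2s\log s)$ entries, and none tolerates a larger order of corruption. The Singleton model needs $\Omega(n^3)$ entries, so summing the norms gains a factor of order $n$ at fixed $s$.

3. For every $K\ge3$ and $2\le s\le n/\log n$, the smallest universal set has $\Theta_K(n^2s^{K-2}\log s)$ entries, and this size permits polynomial-time decoding.

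### 1.1 Preliminary: Earlier Recovery Guarantees

- **[Matrices]** Bhojanapalli and Jain [2] studied universal matrix completion. They showed that it can fail under standard incoherence even with a quarter of the entries observed, and obtained it under a stronger assumption.

- **[Deterministic patterns for tensors]** Hypergraph expanders give uniform *approximate* recovery from $O(n)$ entries at fixed rank and accuracy [10, 11]. The algebraic criteria of [1] concern generic tensors. The exact result of [9], for tubal rank, requires most entries to be observed.

- **[Errors and strong convexity]** Deterministic guarantees for fully observed matrices appear in [6, 13]. Our error model, which limits the number of errors in each slice, is that of Cai, Li and Xia [4]. Exactness of strongly convex models was studied in [26] for matrices and in [14] for tensors.

### 1.2 Notation and Tensor Basics

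Capital letters denote both matrices and tensors. Tensors have size $n\times\cdots\times n$ unless stated otherwise. The columns of the unfolding $X_{(i)}$ are the mode-$i$ fibers, and its $j$th row is the slice $X[i;j]$. We write $\|X\|_{*,i}=\|X_{(i)}\|_*$.

The spectral norm is $\|\cdot\|$, entrywise norms are $\|\cdot\|_q$, and $\circ$ is the entrywise product. The operator $\mathcal P_\Omega$ zeroes the entries outside $\Omega$. The notation $\Omega\sim\mathrm{Ber}(p)$ means that indices are included independently with probability $p$. The positive constants $C,c$ are absolute and may change from line to line, while $C_K$ depends only on $K$.

**Max-norm:** $\gamma_2(A)$ is the minimum of $\max_j\|x_j\|\max_k\|y_k\|$ over representations $A_{jk}=\langle x_j,y_k\rangle$. We use three classical facts.

- **(F1)** $\|A\circ A'\|\le\gamma_2(A)\|A'\|$ (Schur).
- **(F2)** If $\gamma_2(A)\le\gamma$, then $A=2\gamma\,\mathbb E[fg^\top]$ for some random pair of sign vectors $(f,g)$ (Grothendieck; see [23]).
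- **(F3)** A matrix with entries in $[-1,1]$, at most $a$ nonzeros per row and at most $a'$ per column has spectral norm at most $\sqrt{aa'}$.

### 1.3 Organization of the Paper

Section 2 states the models and results. Section 3 contains the proofs, and Section 4 discusses what remains open.

## 2 Universal Robust Tensor Completion

We observe $B=\mathcal P_\Omega[X_0+E_0]$, where $E_0$ is supported on $\Omega$.

- **[SNN model]** Following [14], for $\lambda>0$ and $\tau\ge0$ we solve
$$\min_{X,E}\ \lambda\sum_{i=1}^K\|X\|_{*,i}+\|E\|_1+\frac\tau2\|X\|_F^2+\frac\tau2\|E\|_F^2\quad\text{s.t. }\mathcal P_\Omega[X+E]=B.\tag{2.1}$$

- **[Singleton model]** This is (2.1) with only one of the $K$ nuclear norms retained.

### 2.1 Incoherence and Universality

Throughout, $b$ is a positive integer and $s=n/b\ge2$.

**Definition 2.1.** A subspace with orthogonal projection $P$ is *$b$-incoherent* if $\|Pe_j\|^2\le1/b$ for all $j$. A tensor or matrix is $b$-incoherent if the column space of each of its unfoldings is. An error tensor is *$D$-sparse* if it is supported on $\Omega$ and has at most $D$ nonzeros in every slice of every mode.

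The set $\Omega$ is *$(b,D)$-universal* if $\mathcal P_\Omega[X+E]=\mathcal P_\Omega[X'+E']$ implies $X=X'$ for all $b$-incoherent $X,X'$ and all $D$-sparse $E,E'$.

The usual condition $\|Pe_j\|^2\le\mu r/n$ corresponds to $s=\mu r$, up to rounding. A $b$-incoherent subspace of $\mathbb R^n$ has dimension at most $s$, and its subspaces are again $b$-incoherent. A tensor product of $k$ such spaces is $b^k$-incoherent.

### 2.2 Main Results

**Theorem 2.2.** *There are absolute positive constants $c_0,c_1,C_1,n_0$ with the following property. Let $K=3$, $0<p\le1$ and $\lambda=c_0pb^{3/2}$. Assume one of the following:*

*(a) $\Omega\sim\mathrm{Ber}(p)$, where $n\ge n_0$, $s\le n^{1/40}$ and $p\ge C_1s\log^3(s)/n$;*

*(b) every slice of the tensor $W=p^{-1}\mathbf 1_\Omega-\mathbf 1$ has spectral norm at most $c_1ns^{-3/2}$.*

*Then, with probability at least $1-n^{-3}$ in case (a) and always in case (b), the following holds simultaneously for all $b$-incoherent $X_0$ and all $c_1pb^2$-sparse $E_0$. The pair $(X_0,E_0)$ is the unique solution of (2.1) for every $\tau\ge0$ satisfying*
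$$\tau\|X_0\|_F\le\lambda,\qquad\tau\|E_0\|_\infty\le1.$$

A slice contains about $pn^2$ observations, so the permitted fraction of errors is about $c_1s^{-2}$. The theorem of [14] allows a constant fraction, but requires random error locations and $\tau=O(n^{-3}/\|B\|_F)$.

**Theorem 2.3.** *Let $K\ge3$ and let $D\ge0$ be an integer.*

*(i) If $s\le n/\log n$, every $(b,D)$-universal set satisfies*
$$|\Omega|\ge\max\{c\,n^2s^{K-2}\log s,\ 2Dns^{K-1}\}.$$

*(ii) If $|\Omega|\le(1-1/s)n^K$, each Singleton model fails on some uncorrupted $b$-incoherent tensor of rank one. If $|\Omega|\le(1-K/s)n^K$, all $K$ Singleton models fail on the same such tensor.*

Thus Theorem 2.2(a) is optimal within a factor $\log^2s$ in the number of samples, and within a constant in the number of errors. The next result matches the lower bound at every order.

**Theorem 2.4.** *Let $K\ge3$.*

*(i) There is a $(b,0)$-universal set with at most $C_Kn^2s^{K-2}\log s$ entries, from which $X_0$ is recovered by linear algebra.*

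*(ii) There is a $(b,b/10)$-universal set with at most $C_Kn^2(s\log^3s)^{K-2}$ entries, from which $X_0$ is recovered by $K$ convex matrix programs and linear algebra.*

Condition (b) of Theorem 2.2 can be checked in polynomial time. It has two immediate consequences.

**Corollary 2.5.** *With all entries of a third-order tensor observed, (2.1) corrects $c_1n^2/s^2$ arbitrary errors per slice, for every $s$.*

This is the case $p=1$, in which $W=0$.

**Corollary 2.6.** *Let a group of order $n$ have a Cayley graph with symmetric generating set $A$ of size $d$, all of whose eigenvalues except the largest are at most $2\sqrt d$ in absolute value. If $d\ge4s^3/c_1^2$, then Theorem 2.2 applies, with $p=d/n$, to the $dn^2$ entries $\Omega=\{(x,y,z):xyz\in A\}$.*

Indeed, every slice of $\mathbf 1_\Omega$ is the adjacency matrix with its rows and columns permuted, so the slices of $W$ have norm at most $2n/\sqrt d$. The nonbipartite Ramanujan graphs of [17] give explicit examples.

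## 3 Architecture of the Proof

Tensors differ from matrices because the rows of an unfolding are themselves incoherent low-rank arrays. A sparse sample can detect all such arrays at once. Sections 3.1 and 3.2 establish the sampling estimates, and Section 3.3 turns them into Theorem 2.2. Sections 3.4 and 3.5 prove the other two theorems.

### 3.1 Sampling Schemes and Model Randomness

Let $K=3$, and view each slice of $\Omega$ as a bipartite graph. For a small absolute constant $\kappa\in(0,1)$, fixed later, we need the following property:
$$\text{in every slice, any }v\le\kappa b\text{ vertices span at most }\kappa pb\,v\text{ edges.}\tag{3.1}$$
Under (b), the number of edges is at most $pv^2/4+c_1pbv/2$. Hence (3.1) holds if $c_1\le\kappa$.

**Lemma 3.1.** *Assume (a), with $C_1$ large enough in terms of $\kappa$. With probability $1-O(n^{-8})$, property (3.1) holds, every fiber contains at most $d_*=20pn\log n$ points of $\Omega$, and all $f,f',g,h\in[-1,1]^n$ satisfy*
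$$|\langle W,f\otimes g\otimes h\rangle|\le Cn^2/\sqrt p,\tag{3.2}$$
$$\Big|\sum_{k,l}\sum_{j\ne j'}W_{jkl}W_{j'kl}f_jf'_{j'}g_kh_l\Big|\le Cn^{7/2}\log^2n.\tag{3.3}$$
*The analogues of (3.3) for the other modes hold as well.*

*Proof.* Put $t=\kappa pb$ and $u=v/(\kappa b)\le1$. By Chernoff's bound, some set of $v$ vertices in a given slice violates (3.1) with probability at most
$$\binom{2n}{v}\Big(\frac{eu}4\Big)^{tv}\le\Big[\frac{2es}\kappa\Big(\frac e4\Big)^tu^{t-1}\Big]^v\le(u^{10}/2)^v.$$
The sum over all $v$ and all slices is $O(nb^{-10})=O(n^{-8})$. Also, a given fiber has more than $d_*$ points with probability at most $n^{-13}$.

By multilinearity, it suffices to prove (3.2) and (3.3) for sign vectors. The sum in (3.2) has independent centered terms bounded by $1/p$, with total variance at most $n^3/p$. Bernstein's inequality and a union bound over $2^{3n}$ choices give (3.2).

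The inner sums in (3.3) are independent over $(k,l)$, centered, and bounded by $n^4$. Replace each by zero if its fiber has more than $d_*$ points. The new variables are bounded by $(d_*/p+n)^2\le Cn^2\log^2n$, and their means are at most $n^{-9}$ in absolute value. Hoeffding's inequality and a union bound over $2^{4n}$ choices give (3.3). □

### 3.2 Supporting Lemmas

The first lemma splits a matrix into a part that the sample detects and a small remainder. It adapts the sparsification argument behind margin bounds [22, 23].

**Lemma 3.2.** *Let $\Gamma\sim\mathrm{Ber}(p)$ on $[n]^2$, with $pb\ge3$, and put $L=\log(epn)$. With probability at least $1-e^{-b}$, the following holds for all $I,J\subseteq[n]$ and all $\gamma>0$. Every matrix $A$ supported on $I\times J$ with $\gamma_2(A)\le\gamma$ is a sum $A'+A''$ of disjointly supported matrices such that*
$$p\|A'\|_q^q\le C\|\mathcal P_\Gamma A\|_q^q\quad(q=1,2),\qquad\|A''\|_F^2\le\frac{CL^2\gamma^2}{p}(|I|+|J|+b).$$

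*Proof.* Normalize $\gamma=1$. For $1\le a\le\lceil\log_2\sqrt{pn}\rceil$, put
$$\zeta_a=2^{-a},\qquad h_a=\lceil CL\zeta_a^{-2}\rceil,\qquad t_a=6h_a(|I|+|J|+b).$$
A list of $h_a$ pairs of sign vectors on $I$ and $J$ defines a matrix $\tilde A=(2/h_a)\sum fg^\top$ and a set $F=\{|\tilde A|\ge3\zeta_a/4\}\subseteq I\times J$. Since $\mathbb Ee^{-|F\cap\Gamma|}\le e^{-p|F|/2}$, the inequality
$$|F\cap\Gamma|\ge p|F|/2-t_a\tag{3.4}$$
fails with probability at most $e^{-t_a}$.

There are $2^{h_a(|I|+|J|)}$ lists, and $\sum_{I,J}s^{-|I|-|J|}\le e^{2b}$. Hence (3.4) holds for all $a,I,J$ and all lists, except with probability $\sum_ae^{2b-6h_ab}\le e^{-2b}$. Also $|\Gamma|\le2pn^2$, except with probability $e^{-4b}$. Fix $\Gamma$ with both properties.

Given $A$, let $N_a$ count its entries with modulus in $(\zeta_a,2\zeta_a]$. Let $M_a$ count its entries in $\Gamma$ with modulus at least $\zeta_a/2$. Draw the list independently from the distribution in (F2). By Hoeffding's inequality, each entry of $\tilde A-A$ exceeds $\zeta_a/4$ in modulus with probability at most $(pn)^{-2}$. Therefore
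$$\mathbb E|F|\ge N_a/2,\qquad\mathbb E|F\cap\Gamma|\le M_a+2/p.$$
Averaging (3.4) gives $M_a\ge pN_a/4-2t_a$.

Let $A'$ consist of the levels with $pN_a\ge16t_a$. These levels have $pN_a\le8M_a$, so summing a geometric series gives
$$p\|A'\|_q^q\le8\sum_a(2\zeta_a)^qM_a\le C\|\mathcal P_\Gamma A\|_q^q.$$
Each of the $O(L)$ other levels contributes at most $64\zeta_a^2t_a/p\le CL(|I|+|J|+b)/p$ to $\|A''\|_F^2$. Entries below the last level contribute at most $|I|/p$. □

**Lemma 3.3.** *If $pb\ge C\log^3s$ with $C$ sufficiently large, then on the event of Lemma 3.2 every $b$-incoherent matrix $A$ satisfies*
$$\|\mathcal P_\Gamma A\|_1\ge cpb\|A\|_*,\qquad\|\mathcal P_\Gamma A\|_F^2\ge cp\|A\|_F^2.$$

*Proof.* Since $L=\log(es\cdot pb)$, the hypothesis makes $\varepsilon=L^3/(pb)$ as small as we wish.

For the first inequality, take a compact singular value decomposition $A=U\Sigma V^\top$ with $\|A\|_*=1$. Give row $j$ the weight $\xi_j=(U\Sigma U^\top)_{jj}$. These weights sum to one and are at most $1/b$. Round each $\max(\xi_j,1/n)$ up to a power of two. The rows then form $O(L)$ classes $I$ with common weight $\xi_I$, and
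$$\alpha_I:=(|I|+b)\xi_I\quad\text{satisfies}\quad\sum_I\alpha_I\le8.$$
Define column classes $J$, weights $\eta_J$ and numbers $\beta_J$ in the same way from $V\Sigma V^\top$.

The factorization $A=(U\Sigma^{1/2})(V\Sigma^{1/2})^\top$ gives $\gamma_2(A_{IJ})^2\le\xi_I\eta_J$. Split every block by Lemma 3.2. The matrix $Y=UV^\top$ has entries bounded by $1/b$, and rows and columns of norm at most $b^{-1/2}$. Thus
$$1=\langle Y,A\rangle\le\frac{C\|\mathcal P_\Gamma A\|_1}{pb}+\sum_{I,J}\|Y_{IJ}\|_F\|A''_{IJ}\|_F.$$
When $|I|\le|J|$, we have $\|A''_{IJ}\|_F^2\le CL^2\xi_I\beta_J/p$. By Cauchy–Schwarz, first over $J$ and then over $I$, these blocks contribute at most
$$\sum_I\sqrt{|I|/b}\,\sqrt{CL^2\xi_I/p}\le C\sqrt\varepsilon.$$
The other blocks are treated symmetrically. This proves the first inequality.

For the second, normalize $\|A\|_F=1$ and use the squared row and column norms as weights. They again sum to one and are at most $1/b$. The identities $A=UU^\top A=AVV^\top$ give $\gamma_2(A_{IJ})^2\le\min(\xi_I,\eta_J)/b$. Hence
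$$\|A''\|_F^2\le\frac{CL^2}{pb}\sum_{I,J}(\alpha_I+\beta_J)\le C\varepsilon\le\frac12,$$
and so $C\|\mathcal P_\Gamma A\|_F^2\ge p\|A'\|_F^2\ge p/2$. □

### 3.3 A Uniform Optimality Condition

Let $K=3$, and let $U_1,U_2,U_3$ be any $b$-incoherent subspaces. Let $P_i$ project onto $U_i$ in mode $i$. Put $\Pi_i=\prod_{k\ne i}P_k$ and $\Pi=P_1P_2P_3$, and define
$$|X|_i=b^{-1/2}\sum_j\|X[i;j]\|_F,\qquad\nu(\Delta)=\sum_i\|(I-P_i)(I-\Pi_i)\Delta\|_{*,i}.$$
As in [25], we decompose a perturbation by these projections:
$$\Delta=H+R,\qquad H=(\Pi_1+\Pi_2+\Pi_3-2\Pi)\Delta,\qquad R=\sum_{|\sigma|\ge2}R_\sigma.$$
Here $\sigma\subseteq\{1,2,3\}$ and $R_\sigma=\prod_{i\in\sigma}(I-P_i)\prod_{k\notin\sigma}P_k\,\Delta$. For $i\in\sigma$, the tensor $R_\sigma$ is obtained from $(I-P_i)(I-\Pi_i)\Delta$ by mode projections. Each of the four terms therefore satisfies
$$\sum_{i\in\sigma}\|R_\sigma\|_{*,i}\le\nu(\Delta).\tag{3.5}$$

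Let $\mathcal Z$ be the set of tensors $Z=Z_1+Z_2+Z_3$ such that, for all $i$ and $j$,

- **(Z1)** $Z_i=\Pi_iZ_i$ and $\|Z_i[i;j]\|_F\le b^{-1/2}$;
- **(Z2)** $\|(\Pi_iZ)[i;j]\|\le b^{-1/2}$.

Set $\varphi(\Delta)=\max_{Z\in\mathcal Z}\langle Z,\Delta\rangle$. We omit the argument $\Delta$ from $\varphi$ and $\nu$ when it is clear.

Condition (Z1) implies $\|Z_i\|_\infty\le b^{-3/2}$. Every slice of such a $Z_i$ then has Frobenius norm at most $sb^{-1/2}$, so $Z_i/s\in\mathcal Z$. This gives $|\Pi_i\Delta|_i\le s\varphi$. We also have $\|P_iX\|_{*,i}\le|X|_i$ and $|X|_i\le\sqrt s\|X\|_F$ for every $X$. Writing $H_i=(I-\frac23P_i)\Pi_i\Delta$, we obtain
$$H=H_1+H_2+H_3,\qquad H_i=\Pi_iH_i,\qquad|H_i|_i\le2s^{3/2}\varphi.\tag{3.6}$$
Finally, $\|P_ke_j\|\le b^{-1/2}$ shows that
$$Y=\Pi Y\ \text{ and }\ \|Y_{(i)}\|\le1\quad\Longrightarrow\quad Y\in\mathcal Z,\text{ with }Z_i=Y.\tag{3.7}$$

**Lemma 3.4.** *Suppose that (3.1) holds and that, for all $b$-incoherent $U_1,U_2,U_3$ and all $\Delta$,*
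$$\varphi(\Delta)\le C_0\frac{\|\mathcal P_\Omega\Delta\|_1}{pb^{3/2}}+\frac{\nu(\Delta)}{20}.\tag{3.8}$$
*If $c_0=1/(10C_0)$, $\sqrt{2\kappa^3}\le c_0/24$ and $c_1\le\kappa^2$, then the recovery statement of Theorem 2.2 holds.*

*Proof.* Let $U_i$ be the mode subspaces of $X_0$, and let $\Lambda$ be the support of $E_0$. Put $\omega=\sqrt{2\kappa^3}\,pb^{3/2}\le\lambda/24$.

**[Distributing the errors among the modes]** In a mode-3 slice, any $v$ vertices span at most $\kappa pb\,v$ edges of $\Lambda$. This follows from (3.1) if $v\le\kappa b$, and from the sparsity of $E_0$ otherwise. We can therefore repeatedly remove a vertex of degree at most $2\kappa pb$ and assign its remaining edges to it.

The vertices are fibers in modes 1 and 2. This gives a partition $\Lambda=\Lambda_1\cup\Lambda_2$ in which each mode-$i$ fiber contains at most $2\kappa pb$ points of $\Lambda_i$. By (F3), the tensor $S=\mathcal P_\Lambda\operatorname{sgn}(\Delta)$ splits as $S_1+S_2$ with $\|(S_i)_{(i)}\|\le\omega$. The same construction works for any pair of modes, so (3.5) gives $\langle S,R\rangle\le4\omega\nu$.

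Next, $\langle S,H\rangle=\langle Z,\Delta\rangle$, where
$$Z=(\Pi_1S-2\Pi S_1)+(\Pi_2S-2\Pi S_2)+\Pi_3S.$$
The mode-$i$ slices of $\Pi_iZ=\Pi_iS$ have Frobenius norm at most $c_1pb\le\omega b^{-1/2}$. Together with (3.7), this shows that $Z/(3\omega)\in\mathcal Z$. Hence
$$\|\mathcal P_\Lambda\Delta\|_1\le3\omega\varphi+4\omega\nu.\tag{3.9}$$

**[Comparing objective values]** An optimal $E$ vanishes outside $\Omega$, so we need only consider pairs $(X_0+\Delta,E_0-\mathcal P_\Omega\Delta)$. Let $T_i$ be the tensor obtained by replacing the nonzero singular values of $(X_0)_{(i)}$ by ones. As in [14, Lemma 3.1], $T_i=\Pi T_i$. By (3.7), the tensors $\pm T_i$ and $\pm\tau X_0/\lambda$ belong to $\mathcal Z$.

The subgradient inequality shows that the terms of (2.1) involving $X$ increase by at least
$$\lambda\nu+\lambda\sum_i\langle T_i,\Delta\rangle+\tau\langle X_0,\Delta\rangle\ge\lambda\nu-4\lambda\varphi.$$
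The terms involving $E$ increase by at least $\|\mathcal P_\Omega\Delta\|_1-3\|\mathcal P_\Lambda\Delta\|_1$. By (3.9) and (3.8), the total increase is at least
$$\tfrac12\lambda\nu-5\lambda\varphi+\|\mathcal P_\Omega\Delta\|_1\ge\tfrac14\lambda\nu+\tfrac12\|\mathcal P_\Omega\Delta\|_1.$$
If the right side vanishes, then $\nu=\varphi=0$ by (3.8), and $\Delta=0$ by (3.5) and (3.6). □

**Proof of Theorem 2.2.** It remains to prove (3.8) with an absolute $C_0$. We then choose $c_0$ and $\kappa$ as in Lemma 3.4, and finally $c_1,C_1,n_0$. Write $\psi=\|\mathcal P_\Omega\Delta\|_1/(pb^{3/2})$. Every tensor $Y$ with $\|Y\|_\infty\le3b^{-3/2}$ satisfies
$$\langle Y,\Delta\rangle\le3\psi+|\langle W\circ Y,\Delta\rangle|.\tag{3.10}$$

**[Case (b)]** Choose $Z$ satisfying (Z1) with $\langle Z,\Delta\rangle=\varphi':=\sum_i|\Pi_i\Delta|_i$. Note that $\varphi\le\varphi'$.

Every unfolding of $Z_i$ has max-norm at most $b^{-3/2}$. In mode $i$, its rows have norm at most $b^{-1/2}$ and lie in a $b^2$-incoherent space. In either other mode, its columns have norm at most $1/b$ and lie in a $b$-incoherent space.

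Each unfolding of $W$ is a concatenation of $n$ slices, so its norm is at most $c_1b^{3/2}$. By (F1), the unfoldings of $W\circ Z$ have norm at most $3c_1$, and its slices have norm at most $3c_1n^{-1/2}$. The mode-$i$ slices of $\Pi_i\Delta$ have rank at most $s$, and so
$$|\langle W\circ Z,\Pi_i\Delta\rangle|\le3c_1|\Pi_i\Delta|_i.$$
Using $\|\Pi\Delta\|_{*,1}\le\varphi'$, (3.5) and (3.10), we get $\varphi'\le3\psi+3c_1(3\varphi'+4\nu)$. This proves (3.8) when $c_1$ is small.

**[Case (a)]** With probability at least $1-n^{-3}$, the conclusions of Lemma 3.1 hold, and those of Lemma 3.3 hold in all $3n$ slices. The rest of the argument is deterministic.

Choose $Z\in\mathcal Z$ attaining $\varphi$, and put
$$m=b^{3/4},\qquad\delta=s^4b^{-1/8}\log n.$$
Since $s\le n^{1/40}$, we have $\delta\to0$ uniformly as $n\to\infty$. We will set aside $O(m)$ exceptional slices and treat them with Lemma 3.3. On the remaining entries we use (3.2) and (3.3).

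**First, we separate a low-rank part of $R$.** For $|\sigma|=2$, let $Q,Q'$ project onto the leading $\lceil s\rceil$ left singular vectors of $R_\sigma$ in the two modes of $\sigma$. Put $G_\sigma=QQ'R_\sigma$, so that
$$R_\sigma-G_\sigma=(I-Q)R_\sigma+Q(I-Q')R_\sigma.$$
By (3.5), each summand has nuclear norm at most $\nu$ in the modes of $\sigma$, and Frobenius norm at most $\nu/\sqrt s$. Its rank in the third mode is at most $s$, so its nuclear norm there is also at most $\nu$. With $G=\sum_{|\sigma|=2}G_\sigma$ and $R'=R-G$, we have $\|R'\|_{*,i}\le7\nu$ for all $i$.

**Second, we select the exceptional slices.** Put $\Xi_i=(R'_{(i)}R_{(i)}'^\top)^{1/2}$. Call the index $j$ in mode $i$ exceptional if any of the following holds:

- $\|H_i[i;j]\|_F>\sqrt b\,|H_i|_i/m$;
- $(\Xi_i)_{jj}>7\nu/m$;
- one of the two projections from the first step that act in mode $i$ has $j$th diagonal entry greater than $2s/m$.

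Each mode has at most $4m$ exceptional indices. Let $\chi$ be the indicator of the box of entries with no exceptional index.

**Third, we bound $\langle\chi\circ Z,\Delta\rangle$.** Let $\|Y\|_\pi$ be the infimum of $\sum_t\|f_t\|_\infty\|g_t\|_\infty\|h_t\|_\infty$ over decompositions $Y=\sum_tf_t\otimes g_t\otimes h_t$. This norm is submultiplicative under $\circ$. Expanding in orthonormal bases of the $U_i$ and of the ranges of $Q,Q'$, and using (3.6), gives
$$\|Z_i\|_\pi\le s^2b^{-3/2},\qquad\|\chi\circ H_i\|_\pi\le\frac{2s^{7/2}\varphi}{m\sqrt b},\qquad\|\chi\circ G_\sigma\|_\pi\le\frac{8s^4\nu}{m\sqrt b}.$$
By (3.2) and $p\ge1/b$,
$$|\langle W\circ\chi\circ Z,H+G\rangle|\le\frac{Cs^8(\varphi+\nu)}{m\sqrt p}\le C\delta^2(\varphi+\nu).\tag{3.11}$$

To handle $R'$, let $Y=(W\circ\chi\circ Z_1)_{(1)}$. The singular value decomposition of $R'_{(1)}$ and Cauchy–Schwarz give
$$\langle Y,R'_{(1)}\rangle^2\le7\nu\,\langle YY^\top,\Xi_1\rangle.$$
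For the diagonal terms of the last inner product, use the entrywise identity $W^2=(p^{-1}-1)+(p^{-1}-2)W$. By (Z1) and (3.2), their sum is at most
$$\frac{7\nu}{pb}+\frac{Cn^2}{p^{3/2}}\cdot\frac\nu m\cdot\frac{s^4}{b^3}\le\frac{7\nu}{pb}+C\delta^2\nu.$$

The off-diagonal terms involve only the nonexceptional principal submatrix of $\Xi_1$. It is positive semidefinite, so its max-norm is at most $7\nu/m$. Expand it by (F2), expand both copies of $Z_1$ into products as above, and apply (3.3). The sum of these terms is at most
$$C\,\frac\nu m\cdot\frac{s^4}{b^3}\,n^{7/2}\log^2n\le C\delta^2\nu.$$
The tensors $Z_2$ and $Z_3$ are treated in their own modes. Combining these bounds with (3.10) and (3.11),
$$\langle\chi\circ Z,\Delta\rangle\le3\psi+\frac{21\nu}{\sqrt{pb}}+C\delta(\varphi+\nu).\tag{3.12}$$

**Last, we bound $\langle(1-\chi)\circ Z,\Delta\rangle$.** At most $12mn^2$ entries lie outside the box. Since $\|Z\|_\infty\le3b^{-3/2}$ and $\|R\|_F\le4\nu$, the contribution of $R$ is at most $Cs\sqrt{m/b}\,\nu\le C\delta\nu$.

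A nonexceptional slice has at most $8mn$ entries outside the box. The nonexceptional mode-$i$ slices of $H_i$ therefore contribute at most $C\sqrt{sm/b}\,|H_i|_i\le C\delta\varphi$.

It remains to treat the exceptional mode-$i$ slices of $H_i$. Take $i=1$, and let $\Omega'$ be the part of $\Omega$ in those slices. Each $H_1[1;j]$ is a $b$-incoherent matrix. By (Z2) and Lemma 3.3, their contribution is at most
$$b^{-1/2}\sum_{j\text{ exceptional}}\|H_1[1;j]\|_*\le\frac{C\|\mathcal P_{\Omega'}H_1\|_1}{pb^{3/2}}.$$
Now write $H_1=\Delta-H_2-H_3-R$. Every slice in mode $k\in\{2,3\}$ contains at most $4md_*$ points of $\Omega'$, and $\|H_k[k;j]\|_\infty\le\|H_k[k;j]\|_F/b$. Hence
$$\|\mathcal P_{\Omega'}H_k\|_1\le4md_*b^{-1/2}|H_k|_k\le C\delta\,pb^{3/2}\varphi.$$
By (F3), any sign pattern on $\Omega'$ has spectral norm at most $2\sqrt m\,d_*$ when unfolded in mode 2 or 3. Each $\sigma$ contains one of these modes, so (3.5) gives
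$$\|\mathcal P_{\Omega'}R\|_1\le8\sqrt m\,d_*\nu\le C\delta\,pb^{3/2}\nu.$$

The cases $i=2,3$ are symmetric. Adding these estimates to (3.12) yields
$$\varphi\le C\psi+\frac{21\nu}{\sqrt{pb}}+C\delta(\varphi+\nu).$$
For large $C_1$ and $n_0$, this implies (3.8). □

### 3.4 Lower Bounds

**Proof of Theorem 2.3.**

**[Part (i)]** Choose a mode-1 slice $j$ whose observed set $F\subseteq[n]^{K-1}$ has size at most $|\Omega|/n$. Take any sets $I_1,\dots,I_K$ of size $b$ with $j\in I_1$. Let $X$ be the indicator of their product, and obtain $X'$ by negating slice $j$. Both tensors are $b$-incoherent.

Their observations differ exactly on $F\cap(I_2\times\cdots\times I_K)$. If this set had at most $2D$ points, we could divide it between two $D$-sparse errors and make the data agree. Every box with sides of size $b$ therefore contains more than $2D$ points of $F$. Averaging over boxes gives $|F|>2Ds^{K-1}$.

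For the other bound, restrict $K-3$ coordinates of $F$, one after another, to their $b$ least frequent values. Project the surviving points onto the last two coordinates. This produces a bipartite graph with $N\le|F|/s^{K-3}$ edges that meets every $b\times b$ rectangle. In particular $N>n-b\ge n/2$, which suffices for $s<4$.

For $s\ge4$ we use the counting argument of Kővári, Sós and Turán [15]. Put $d=(s/4)\log(s/2)\le n/4$, and suppose that $N\le nd/2$. At least $n/2$ rows have degree at most $d$. A random set of $b$ columns avoids the neighbors of such a row with probability at least
$$(1-2/s)^d\ge e^{-4d/s}=2/s.$$
Some choice of columns thus avoids at least $b$ rows, a contradiction. Hence $N\ge cns\log s$, as required.

**[Part (ii)]** This varies the matrix obstruction in [2]. If $|\Omega|\le(1-1/s)n^K$, some mode-$i$ fiber has at least $b$ unobserved entries. Let $X_0$ be the indicator of a box with sides of size $b$ that meets this fiber in $b$ unobserved entries. Zeroing the fiber preserves the data and strictly decreases both $\|X_0\|_{*,i}$ and $\|X_0\|_F$.

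If $|\Omega|\le(1-K/s)n^K$, at least $Kbn^{K-1}$ entries are unobserved. Fibers with fewer than $b$ unobserved entries cover at most $K(b-1)n^{K-1}$ of them. Some unobserved point therefore lies on $K$ fibers that each have at least $b$ unobserved entries. A box through this point, with its sides chosen among those entries, defeats all $K$ models. □

The bound in part (i) is not special to rank one. Adding to $X$ and $X'$ the indicators of $r-1$ further boxes, disjoint in every coordinate, proves it for each rank $r\le s$ with coherence $\mu=s/r$.

### 3.5 Optimal Designs at Every Order

The next proof extends to tensors the sparse-basis counting that Golovnev, Regev and Weinstein [8] used for the minrank of random graphs. We need two published results.

- **[Zero patterns]** A list of $M$ polynomials of degree at most $d$ in $v$ variables has at most $\binom{Md+v}{v}$ zero patterns [21].
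- **[Double sampling]** Suppose that every set in a family has probability at least $\epsilon$, and that the family has at most $\Phi$ traces on any $2M$ points. If $\epsilon M\ge8$, then $M$ independent points miss some set of the family with probability at most $2\Phi\,2^{-\epsilon M/2}$ [3, 12].

**Lemma 3.5.** *For every $k\ge2$, there is a set $F\subseteq[n]^k$ of size at most $C_kns^{k-1}\log s$ that meets the support of every nonzero $b$-incoherent tensor of order $k$.*

*Proof.* Such a tensor $A$ satisfies $\|A\|_\infty\le b^{-k/2}\|A\|_F$, so it has at least $b^k$ nonzeros. For $w=b,2b,4b,\dots$, consider the class of tensors whose number of nonzeros lies in $[wb^{k-1},2wb^{k-1})$. We show that this class has descriptions with $O(kw)$ parameters.

We use volume sampling [7]. If $V$ has $r$ orthonormal columns, choose an $r$-set $I$ of rows with probability $\det(V_I)^2$. By Cauchy–Binet, this is a probability distribution and $\Pr(j\in I)=\|V^\top e_j\|^2$. The selected matrix $V_I$ is always invertible.

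Apply this to the row space of $A_{(i)}$, which is $b^{k-1}$-incoherent. By averaging, there is an $n\times r_i$ matrix $Y_i$ of fibers that form a basis of the mode-$i$ subspace $U_i$ and have at most $2w$ nonzeros in total. Each basis fiber has at least $b$ nonzeros, so $r_i\le2w/b$.

Next apply volume sampling independently to $U_1,\dots,U_k$. We obtain index sets $I_i$ such that the submatrix $V_i$ of $Y_i$ on the rows $I_i$ is invertible, and the subtensor $G$ of $A$ on $I_1\times\cdots\times I_k$ has at most $2w$ nonzeros. Since $u=Y_iV_i^{-1}u_{I_i}$ for all $u\in U_i$, the tensor $A$ is a nonzero multiple of
$$G\times_1Y_1\operatorname{adj}(V_1)\times_2\cdots\times_kY_k\operatorname{adj}(V_k).$$
Fix the ranks, the sets $I_i$, and the supports of $G$ and the $Y_i$. The entries of this expression are then polynomials of degree at most $ks+1$ in at most $v=2(k+1)w$ variables.

These discrete data can be chosen in at most $s^{C_kw}$ ways. Indeed:

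- each rank has at most $s$ choices;
- each $I_i$ has at most $n^{2w/b}\le(2s)^{2w}$ choices;
- the support of $Y_i$ uses at most $2w$ out of at most $ns\le s^2w$ positions, giving at most $(es^2)^{2w}$ choices;
- the support of $G$ has at most $(s^k+1)^{2w}$ choices.

Draw $M=\lceil Tbs^k\log s\rceil$ independent uniform points, where $T\ge2$. Since $b\le w$, the zero-pattern bound shows that the supports in our class have at most $(Ts)^{C_kw}$ traces on any $2M$ points. Each support has probability at least $\epsilon=w/(bs^k)$, and $\epsilon M\ge Tw\log s$.

For $T$ large in terms of $k$, the sample misses some support in the class with probability at most
$$2(Ts)^{C_kw}\,2^{-(Tw\log s)/2}\le4^{-w}.$$
The sum over $w$ is less than one. □

**Proof of Theorem 2.4.** Given $F\subseteq[n]^{K-1}$, observe in each mode all fibers indexed by $F$. This uses at most $Kn|F|$ entries. Reconstruction from selected fibers is a familiar idea [5]; here one set $F$ must work for every $X_0$.

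**[Part (i)]** Take $F$ from Lemma 3.5 with $k=K-1$, and let $U_1,\dots,U_K$ be the mode subspaces of $X_0$. Restriction to $F$ is injective on $\bigotimes_{l\ne i}U_l$, which contains the row space of $(X_0)_{(i)}$. The observed mode-$i$ fibers therefore span $U_i$. Once these spaces are known, each mode-1 slice is the unique element of $U_2\otimes\cdots\otimes U_K$ with the observed values on $F$.

**[Part (ii)]** We construct sets $F_t\subseteq[n]^t$ such that, on every product of $t$ $b$-incoherent spaces, restriction to $F_t$ is injective and has $b$-incoherent image. Start with $F_1=[n]$. Sample $F_{t+1}$ from $F_t\times[n]$ at rate $q=\min(1,C_K\log^3(s)/b)$. If $q=1$, the property is immediate.

Otherwise, pad with zeros to a square and apply Lemma 3.3. With positive probability its conclusion holds and $|F_{t+1}|\le2qn|F_t|$. This size bound also ensures inductively that the hypothesis of the lemma holds when $C_K$ is large. Every $A$ in the product of the previous image with a new $b$-incoherent space then satisfies
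$$\|\mathcal P_{F_{t+1}}A\|_F^2\ge cq\|A\|_F^2\ge cqb^2\|A\|_\infty^2\ge b\|A\|_\infty^2.$$
This gives both injectivity and incoherence. Take $F=F_{K-1}$, so that $|F|\le n(2qn)^{K-2}$.

In each mode, the true fibers indexed by $F$ form a $b$-incoherent matrix $A_0=U\Sigma V^\top$. Its observed version $A_1$ is wrong on a set $\Lambda$ with at most $D=b/10$ points per row and column. We minimize $(b/4)\|A\|_*+\|A_1-A\|_1$, and verify exactness by the standard argument behind [6, 13].

Let $\mathcal P_\perp A=(I-UU^\top)A(I-VV^\top)$. A sign matrix $S$ on $\Lambda$ satisfies $\|S\|\le D$ and $\|S-\mathcal P_\perp S\|_\infty\le3D/b$. Therefore
$$\|\mathcal P_\Lambda\Delta\|_1\le D\|\mathcal P_\perp\Delta\|_*+(3D/b)\|\Delta\|_1.$$
Since $\|UV^\top\|_\infty\le1/b$, a perturbation $\Delta\ne0$ increases the objective by at least
$$(b/4-2D)\|\mathcal P_\perp\Delta\|_*+(3/4-6D/b)\|\Delta\|_1>0.$$
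Thus all observed fibers are corrected, and we finish as in part (i). □

## 4 Discussions

Universal exact completion costs $\Theta_K(n^2s^{K-2}\log s)$ entries. The cost exceeds the number of degrees of freedom because every slice of the sample must detect every incoherent array. At order three, the model of [14] nearly attains this limit and corrects the optimal order of adversarial errors, whereas every Singleton model needs a constant fraction of the tensor. This answers the worst-case form of the question raised in [14]. It does not account for the constant-factor advantage seen there on randomly generated tensors.

Three gaps remain. The restriction $s\le n^{1/40}$ in Theorem 2.2(a) comes from the treatment of exceptional slices and has not been optimized. A factor $\log^2s$ separates that theorem from the lower bound. Finally, for $K\ge4$ our optimal designs use whole fibers and a different decoder, and it would be interesting to reach the same bound with a single convex program.
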